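# LONG-TAIL LEARNING TO REJECT: ONLY THE WORST-GROUP ERROR IS TRACTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under long-tailed labels, a classifier that may abstain is judged by a function of its per-group errors on the accepted samples. The Bayes-optimal rules for such metrics have a simple plug-in form, but no efficient method is known to find their parameters when there are many groups. We determine what polynomial-time algorithms can guarantee for this problem, assuming P ≠ NP. For the balanced error, the problem is as hard as possible: even with exact class probabilities, it is NP-hard to tell whether the optimum is below ε or above 1 − ε. For every metric in a class that includes the usual monotone, symmetric, convex ones, we give a formula for the best guarantee attainable in polynomial time. One linear programming algorithm attains it for all these metrics at once. It follows that the worst-group error is the only one among them that can be minimized efficiently. Finally, when a fraction κ of every class must be accepted, the best approximation factor for the balanced error is exactly 1/κ.

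## 1 INTRODUCTION

*Learning to reject* (L2R) lets a classifier withhold its prediction on some inputs. *Long-tail learning* replaces the overall error by metrics that treat rare and frequent classes alike. Each problem is computationally easy once the class probabilities are known. The first is solved by a confidence threshold (Chow, 1970). The second reduces to cost-sensitive classification whenever the metric is convex (Narasimhan et al., 2015).

Narasimhan et al. (2024) combined the two problems. They showed that the optimal rule for the balanced error still compares re-weighted class probabilities, but that the weights depend on the rejector itself. They tune the weights by a grid search with a fixed-point heuristic, and suggest a Lagrangian iteration when there are many groups. Neither procedure has an optimality guarantee. This leaves a basic question open: *for which metrics can a good rejector be found efficiently, and how good can it be?*

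We answer this question exactly. The answer is governed by *pooling*, the operation behind Simpson's paradox, which averages the errors of several groups with weights proportional to their acceptance rates. We show that an efficient algorithm can always match some pooled version of the optimal errors. We also show that no pooled version can be beaten efficiently in the worst case.

Our contributions are as follows:

(i) We show that the balanced error admits no non-trivial efficient guarantee. We also find the exact approximation thresholds when acceptance rates are constrained (§3, Theorems 1–3).

(ii) We give a linear programming algorithm, and extend it to estimated class probabilities and finite samples (§4).

(iii) We prove that this algorithm is optimal for every metric in the class. This is our main result (§5, Theorem 6, Table 1).

(iv) We deduce that the worst-group error is the only tractable metric in the class. Under the Exponential Time Hypothesis, all the others need time nearly exponential in the number of groups (Theorems 7 and 9).

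**Table 1:** The best guarantee possible in polynomial time when the optimal value is $t$, up to arbitrarily small slack, unless P = NP. The acceptance rate of each group is prescribed up to a factor $\Lambda$.

| Metric | Acceptance rates | Best guarantee | Reference |
|---|---|---|---|
| Balanced | $\Lambda<\infty$ | $\Lambda t/(1-t+\Lambda t)$ | Theorem 2 |
| Balanced | all at least $\kappa$ | factor $1/\kappa$ | Theorem 3 |
| Balanced, G-mean, H-mean, CVaR | $\Lambda=\infty$ | $1$ for every $t>0$ | Corollary 8 |
| Worst-group | any $\Lambda$ | $t$ | Theorem 7 |
| General $\psi$ | any $\Lambda$ | $S_{\psi,\Lambda}(t)$ in Eq. (5) | Theorem 6 |

## 2 REJECTION WITH GROUP-CONDITIONAL ERRORS

Let $\mathbb P$ be a distribution on $\mathcal X\times[L]$, with class probabilities $\eta_y(x)=\mathbb P(y\mid x)$. The labels are partitioned into groups $G_1,\dots,G_K$ with priors $\pi_k>0$. Except in §4.2, $\mathcal X$ is finite and $\mathbb P$ is given as a table of rationals. Our lower bounds are therefore unrelated to estimation or to a restricted hypothesis class. They all hold with one class per group.

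### 2.1 Problem Formulation

A *rule* $F$ maps each $x$ to a random action in $[L]\cup\{\bot\}$, where $\bot$ means rejection. Deterministic rules are the usual classifier-rejector pairs. The *coverage* $v_k$, the error mass $u_k$ and the *error* $e_k$ of group $k$ are

$$v_k(F)=\mathbb P(F(x)\ne\bot\mid y\in G_k),\quad u_k(F)=\mathbb P(F(x)\notin\{y,\bot\}\mid y\in G_k),\quad e_k(F)=\frac{u_k(F)}{v_k(F)}.\tag{1}$$

We set $e_k=1$ if $v_k=0$. The rejection rate is $\mathrm{rej}(F)=1-\sum_k\pi_kv_k(F)$. The *balanced error* is $\frac1K\sum_ke_k$, and the *worst-group error* is $\max_ke_k$.

An instance also specifies rational floors $\ell_k\in(0,1]$. For a parameter $\Lambda\in[1,\infty]$, a rule is *feasible* if

$$\ell_k\le v_k(F)\le\Lambda\ell_k\qquad\text{for all }k.\tag{2}$$

Thus $\Lambda$ measures the freedom of the rejector. When $\Lambda=\infty$, coverages are only bounded away from zero, as in Assumption 2 of Narasimhan et al. (2024). Finite numerical parameters are taken to be rational.

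The goal is to minimize a metric $\psi(e(F))$ subject to a budget $\mathrm{rej}(F)\le b$, or to minimize $\psi(e(F))+c\cdot\mathrm{rej}(F)$ for a fixed cost $c$. Our main theorem tracks the rejection rate separately, so it covers both versions.

### 2.2 Earlier Work

**Group-conditional rejection.** Jones et al. (2021) showed that confidence thresholds can widen the gaps between the errors $e_k$. Narasimhan et al. (2024) introduced the general objective above and derived the form of its minimizers. For two classes, Rava & Gang (2026) control both errors from finite samples. Kalan et al. (2026) obtain minimax rates for two classes when the errors are not conditioned on acceptance. These works do not determine the complexity of the problem as $K$ grows.

**Fractional programming.** Minimizing a maximum of linear ratios is a classical tractable problem (Crouzeix et al., 1985). Exactly minimizing a sum of ratios is NP-hard (Freund & Jarre, 2001). The closest precedent for our dichotomy is in beamforming, where Liu et al. (2011) showed that max-min fairness is tractable while three other standard utilities are NP-hard. Those results concern particular objectives in other models. We classify a whole family of metrics, with matching approximation bounds for each.

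**Tight hardness.** Our reduction uses Label Cover and the long code (Bellare et al., 1998), in a manner close to the partition systems of Feige (1998). Raghavendra (2008) showed that one relaxation can be optimal for an entire family of problems, assuming the Unique Games Conjecture. Barman et al. (2020) proved a result of this kind for concave coverage problems.

## 3 THE COMPLEXITY OF BALANCED L2R

We begin with the balanced error. All proofs are in the appendix.

### 3.1 Does Knowing the Class Probabilities Suffice?

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\rho>0$ such that, given $\mathbb P$, it is NP-hard to distinguish the following cases.*

- **Yes:** *some deterministic rule has balanced error at most $\varepsilon$, rejection rate at most $\varepsilon$, and coverage at least $\rho$ on every class.*
- **No:** *every rule has balanced error greater than $1-\varepsilon$, whatever its rejection rate.*

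A table of $\mathbb P$ provides both samples and exact class probabilities. So, unless NP ⊆ BPP, the same barrier applies to every polynomial-time learner whose output can be tabulated efficiently. This includes learners that train the classifier and rejector jointly with a surrogate loss.

### 3.2 Pooling and the Exact Threshold

Let $A\in[0,1]^{m\times q}$ be a matrix of errors, and let $W$ be a matrix of positive weights of the same shape. Define $\mathrm{pool}(A,W)\in[0,1]^m$ by

$$\mathrm{pool}(A,W)_j=\frac{\sum_iW_{ji}A_{ji}}{\sum_iW_{ji}}.\tag{3}$$

For example, suppose one class in ten is always misclassified and the other nine never are. The balanced error is $0.1$. If the bad class has 81 times the coverage of each other class, the pooled error is $0.9$. Our reduction hides which class should play which role, and an algorithm that cannot recover the roles obtains only the pooled error.

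**Theorem 2.** *Fix $\Lambda\in(1,\infty)$ and $t,b,\varepsilon\in(0,1)$, and let $S=\Lambda t/(1-t+\Lambda t)$. Suppose some feasible rule has rejection rate at most $b$ and balanced error at most $t$. Then a feasible rule with rejection rate at most $b$ and balanced error at most $S+\varepsilon$ can be found in polynomial time. Under the same promise, finding any rule with balanced error at most $S-\varepsilon$ is NP-hard.*

Equivalently, efficiency multiplies the odds of error by exactly $\Lambda$.

### 3.3 High Coverage on Every Class

In the hard instances above, a head class carries most of the mass, and the tail classes have small constant coverage. Hardness persists when every class must be accepted almost always.

**Theorem 3.** *Fix $\kappa\in(0,1)$, and consider minimizing the balanced error subject to $v_k\ge\kappa$ for all $k$. The linear program that minimizes $\sum_ku_k$ under these constraints achieves approximation factor $1/\kappa$. Achieving any smaller constant factor is NP-hard, even with uniform class priors.*

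**Remark 1 (Fixed label costs).** The objective $\sum_ku_k$ is the ordinary inverse-prior-weighted error. It ignores the dependence of the label costs on the rejector. By Theorem 3, no efficient way of accounting for that dependence improves the worst-case factor.

## 4 ALGORITHMS

### 4.1 A Pooling Relaxation

The quantities $u_k$, $v_k$ and $\mathrm{rej}$ are linear in the action probabilities of $F$. Our algorithm guesses how many groups have each error level, and then assigns groups to levels fractionally.

**Algorithm 1 (Pooling relaxation).** The input is $\mathbb P$, the floors, $\Lambda$, and $\varepsilon=1/J$ for a positive integer $J$. If $\Lambda=\infty$, replace it by $1/\min_k\ell_k$, which leaves the feasible rules unchanged. For each tuple of non-negative integers $(n_0,\dots,n_J)$ with sum $K$, minimize $\mathrm{rej}(F)$ over rules $F$ and variables $\lambda_{kj},c_{kj}\ge0$, subject to

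$$\begin{gathered}\sum_j\lambda_{kj}=1,\qquad\sum_k\lambda_{kj}=n_j,\qquad\ell_k\lambda_{kj}\le c_{kj}\le\Lambda\ell_k\lambda_{kj},\\ v_k(F)=\sum_jc_{kj},\qquad u_k(F)\le\sum_j(j+1)\varepsilon\,c_{kj}.\end{gathered}\tag{4}$$

Return the list of rules obtained from the solvable programs.

The algorithm solves at most $(K+1)^{J+1}$ linear programs, so it runs in polynomial time for fixed $\varepsilon$. It does not depend on the metric.

**Lemma 4.** *All rules in the list are feasible. For every feasible $F^*$, the list contains a rule $F$ with*

$$\mathrm{rej}(F)\le\mathrm{rej}(F^*),\qquad e(F)\le\mathrm{pool}(A,W)+\varepsilon\quad\text{coordinatewise}.$$

*Here $A$ and $W$ are $K\times q$ matrices for some $q$. The entries of $W$ lie in $[1,\Lambda]$. The entries of $A$, in some order, are $q$ copies of $e(F^*)$ rounded down to multiples of $\varepsilon$.*

### 4.2 Using Estimated Class Probabilities

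Now let $\mathcal X$ be arbitrary. Suppose we have the group priors, unlabeled samples, and a model $p(x)$ that outputs rational estimates of $\eta(x)$. A *plug-in rule* picks the action of least expected cost under $p(x)$, for a fixed cost matrix. Write $\ell_{\min}$ for the smallest floor and $\pi_{\min}$ for the smallest prior.

**Proposition 5.** *Fix $\varepsilon=1/J$, and suppose $\mathbb E\|p(x)-\eta(x)\|_1\le\varepsilon\ell_{\min}\pi_{\min}/20$. From $\mathrm{poly}(K,1/(\varepsilon\ell_{\min}\pi_{\min}),\log(1/\delta))$ samples, one can compute in polynomial time a list of mixtures of plug-in rules with the following property. With probability at least $1-\delta$, Lemma 4 holds with error bound $\mathrm{pool}(A,W)+2\varepsilon$, and with additive slack $\varepsilon\ell_{\min}/2$ in the coverage and rejection bounds.*

## 5 GENERAL EVALUATION METRICS

A *metric* is a function $\psi:\bigcup_d[0,1]^d\to[0,1]$ that is continuous on each cube and satisfies the conditions below. For a matrix $A$, we write $\psi(A)$ for the value of $\psi$ on the list of all its entries.

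- **(A1) Symmetry.** Permuting a vector, or concatenating several copies of it, does not change $\psi$.
- **(A2) Monotonicity.** $\psi$ is non-decreasing in each coordinate, and $\psi(t)=t$ for scalars $t$.
- **(A3) Equity.** If $\bar a$ is the vector of row means of $A$, then $\psi(\bar a)\le\psi(A)$.

Condition (A3) follows from (A1) when $\psi$ is convex, by averaging over permutations within rows. Examples of metrics are:

- the balanced and worst-group errors;
- the G-mean loss $1-\prod_k(1-e_k)^{1/K}$;
- the H-mean loss $1-K/\sum_k(1-e_k)^{-1}$;
- the CVaR, which is the mean error over a fixed positive fraction of worst groups.

### 5.1 The Optimal Guarantee

Define the *pooling curve*

$$S_{\psi,\Lambda}(t)=\sup\big\{\psi(\mathrm{pool}(A,W)):\ \psi(A)\le t,\ \ 1\le W_{ji}\le\Lambda\big\},\tag{5}$$

where the supremum is over real matrices of all sizes. Taking $1\times1$ matrices shows that $S_{\psi,\Lambda}(t)\ge t$. Write $(e-\varepsilon)_+$ for the vector with entries $\max\{e_k-\varepsilon,0\}$.

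**Theorem 6.** *Let $\Lambda\in[1,\infty]$.*

*(a) For every feasible $F^*$, the list returned by Algorithm 1 contains a feasible $F$ with $\mathrm{rej}(F)\le\mathrm{rej}(F^*)$ such that, for all metrics $\psi$,*

$$\psi\big((e(F)-\varepsilon)_+\big)\le S_{\psi,\Lambda}\big(\psi(e(F^*))\big).$$

*(b) Fix a metric $\psi$, numbers $t\le t'<S_{\psi,\Lambda}(t)$, and $b\in(0,1)$. There are $\varepsilon,\rho>0$ such that it is NP-hard to distinguish the following cases, on instances whose floors are all at least $\rho$.*

- **Yes:** *some feasible deterministic rule has $\psi(e(F))\le t$ and $\mathrm{rej}(F)\le b$.*
- **No:** *every rule, feasible or not, has $\psi((e(F)-\varepsilon)_+)>t'$.*

*On Yes instances, it is also NP-hard to find a rule with $\psi((e(F)-\varepsilon)_+)\le t'$.*

The two parts use the same form of slack, so they match for every metric. If $\psi$ is 1-Lipschitz in the maximum norm, the slack changes its value by at most $\varepsilon$.

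### 5.2 The Special Role of the Worst-group Error

When $\Lambda=1$, condition (A3) gives $S_{\psi,1}(t)=t$ for every metric. Any freedom in the coverages changes this.

**Theorem 7.** *Let $\Lambda>1$. Then $S_{\psi,\Lambda}(t)=t$ for all $t$ if and only if $\psi$ is the worst-group error. Hence, unless P = NP, the worst-group error is the only metric that can be minimized to within every fixed additive error in polynomial time.*

When only floors are imposed, the worst-group error is also an optimal proxy for every other metric.

**Corollary 8.** *We have $S_{\psi,\infty}(t)=\sup\{\max_ia_i:\psi(a)\le t\}$. A feasible rule that minimizes the worst-group error within the rejection budget attains this guarantee for all metrics at once. For the balanced error, G-mean, H-mean and CVaR, $S_{\psi,\infty}(t)=1$ for every $t>0$.*

**Remark 2 (Direction of the reduction).** Algorithm 2 of Narasimhan et al. (2024) reduces the worst-group problem to a sequence of weighted balanced problems, and its guarantee includes their optimality gaps. Our results show that those subproblems are harder than the original problem. The worst-group problem can be solved directly, by the classical bisection on $t$ with the linear constraints $u_k\le tv_k$.

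### 5.3 Dependence on the Number of Groups

Every metric can be handled by exhaustive search when $K$ is small. This search is close to optimal under the Exponential Time Hypothesis (ETH), which implies that 3SAT formulas of size $n$ cannot be decided in time $2^{o(n)}$ (Impagliazzo et al., 2001).

**Theorem 9.** *Let $\varepsilon=1/J$. By solving $(J+1)^K$ linear programs, one obtains a list that contains, for every feasible $F^*$, a feasible $F$ with $e(F)\le e(F^*)+\varepsilon$ and $\mathrm{rej}(F)\le\mathrm{rej}(F^*)$. Under ETH, the problem in Theorem 6(b) cannot be solved in time $2^{K^{1-\gamma}}\cdot\mathrm{poly}(\text{input size})$ for any $\gamma>0$.*

## 6 CONCLUSION

The pooling curve gives the exact limit of efficient L2R for every metric satisfying (A1)–(A3). It leaves three ways to obtain near-optimal rules efficiently: use few groups, prescribe each group's coverage, or use the worst-group error. Our lower bounds are worst-case statements with many groups, so they are consistent with the empirical success of plug-in methods on a head and tail split. It would be useful to identify conditions on the confusions between classes under which the pooling curve can be beaten.

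# Appendix

## A TWO HELPER REDUCTIONS

In the reductions, expectations over finite sets are uniform. We use two published results.

**Label Cover** (Moshkovitz & Raz, 2010; stated in this form by Manurangsi & Rubinstein, 2017, Theorem 10). An instance consists of a biregular bipartite graph $(\mathcal A,\mathcal B,\mathcal E)$, an alphabet $\Sigma$, and a map $\pi_\omega:\Sigma\to\Sigma$ for each edge $\omega=(\alpha_\omega,\beta_\omega)$. A labeling of the vertices satisfies $\omega$ if $\pi_\omega$ sends the label of $\alpha_\omega$ to the label of $\beta_\omega$.

For every fixed $\delta_0>0$, there is a polynomial-time reduction from 3SAT formulas $\varphi$ of size $n$ to instances with a constant alphabet and $O(n^{1+o(1)})$ edges. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\delta_0$ of them.

**Expanders.** For every $\delta>0$ there is $D$ with the following property. On any number of vertices, one can construct in polynomial time a $D$-regular undirected multigraph whose averaging operator has $L_2$ norm at most $\delta$ on mean-zero functions. Such graphs are obtained by adding loops to the expanders used by Dinur (2007) and taking a power.

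### A.1 Hiding the Roles of the Classes

In the first lemma, each future class has several options for where to send its errors. If the formula is satisfiable, the options can be coordinated to produce a prescribed pattern. Otherwise, every bounded choice spreads the errors almost evenly.

**Lemma 10.** *Fix integers $q,T\ge1$, a number $\delta\in(0,1)$, and $g:[q]\to\mathbb Q_{\ge0}$ with mean 1. There are a constant $M$ and a polynomial-time reduction that maps a formula $\varphi$ of size $n$ to:*

- *a set $Z$, independent of $g$, of size $N=O(n^{1+o(1)})$, partitioned into "twin sets" of size $T$;*
- *functions $f_{z,o}:Z\to\mathbb Q_{\ge0}$ for $z\in Z$ and $o\in[M]$, each with mean 1 and constant on twin sets.*

*For $s:Z\times[M]\to\mathbb R_{\ge0}$, write*

$$s(z)=\sum_os(z,o),\qquad\bar s=\mathbb E_zs(z),\qquad H_s=\mathbb E_z\sum_os(z,o)f_{z,o}.$$

*Then the following hold.*

*(a) $H_s\le q\max_zs(z)$ everywhere.*

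*(b) If $\varphi$ is satisfiable, there are a map $\tau:Z\to[q]$ with equal-sized fibers and a map $o^*:Z\to[M]$ with this property. For all $c\in\mathbb R_{\ge0}^q$, the choice $s(z,o)=c_{\tau(z)}\mathbf 1(o=o^*(z))$ gives $H_s(z)=\bar s\,g(\tau(z))$ for all $z$.*

*(c) If $\varphi$ is unsatisfiable and $\max_zs(z)\le1$, then $\mathbb E_z(H_s(z)-\bar s)^2\le\delta^2$.*

*Proof.* Take a Label Cover instance with $\delta_0=\delta^2/(2q)$. Place a $D$-regular expander with norm bound $\delta/2$ on $\mathcal A$. Let

$$Z=\mathcal E\times[q]^\Sigma\times[T],$$

where twins differ only in the last coordinate. Identify $[M]$ with $\Sigma^D$.

For $z=(\omega,y,i)$ and $d\in[D]$, let $\alpha(z,d)$ be the $d$-th expander neighbor of $\alpha_\omega$. An option $o$ proposes the label $o_d$ for this vertex. Define

$$f_{z,o}(\omega',y',i')=|\mathcal B|\cdot\mathbb E_d\,\mathbb E_{\omega''\ni\alpha(z,d)}\Big[\mathbf 1(\beta_{\omega''}=\beta_{\omega'})\,g\big(y'(\pi_{\omega''}(o_d))\big)\Big].$$

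This does not depend on $i'$. It has mean 1, because $\beta_{\omega'}$ is uniform and $g$ has mean 1.

For uniform $(z,d)$, the vertex $\alpha(z,d)$ is uniform on $\mathcal A$. Given $s$, define measures on $\Sigma$ by

$$\nu_\alpha(\sigma)=\mathbb E_{z,d}\Big[\sum_{o:\,o_d=\sigma}s(z,o)\ \Big|\ \alpha(z,d)=\alpha\Big],\qquad\mu_\beta(\sigma)=\mathbb E_{\omega\ni\beta}\,\nu_{\alpha_\omega}\big(\pi_\omega^{-1}(\sigma)\big).$$

Their total masses $|\nu_\alpha|$ and $|\mu_\beta|$ are at most $\max_zs(z)$. By biregularity,

$$H_s(\omega,y,i)=\sum_\sigma\mu_{\beta_\omega}(\sigma)\,g(y(\sigma)).\tag{6}$$

Since $g\le q$, this proves (a).

For (b), let $\sigma^*$ be a labeling that satisfies all edges. Set

$$\tau(\omega,y,i)=y(\sigma^*(\beta_\omega)),\qquad o^*(z)_d=\sigma^*(\alpha(z,d)).$$

Conditioned on any $\omega$, the value $\tau(z)$ is uniform on $[q]$. So the fibers of $\tau$ have equal size, and $\mathbb E[s(z)\mid\omega]=\bar s$. Hence $\nu_\alpha$ is a point mass of weight $\bar s$ at $\sigma^*(\alpha)$. All edges are satisfied, so $\mu_\beta$ is a point mass of weight $\bar s$ at $\sigma^*(\beta)$. Eq. (6) gives (b).

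For (c), the function $\alpha\mapsto\mathbb E[s(z)\mid\alpha_\omega=\alpha]$ takes values in $[0,1]$ and has mean $\bar s$. Applying the expander's averaging operator to it gives $\alpha\mapsto|\nu_\alpha|$. Each $|\mu_\beta|$ is an average of these values over the neighbors of $\beta$, so

$$\mathbb E_\beta(|\mu_\beta|-\bar s)^2\le\mathbb E_\alpha(|\nu_\alpha|-\bar s)^2\le\delta^2/4.$$

Next, give each $\alpha$ the label $\sigma$ with probability $\nu_\alpha(\sigma)$, and an arbitrary label with the remaining probability. Give each $\beta$ a label that maximizes $\mu_\beta$. The expected fraction of satisfied edges is at least $\mathbb E_\beta\max_\sigma\mu_\beta(\sigma)$. This quantity is therefore at most $\delta_0$.

The variables $g(y(\sigma))$, for $\sigma\in\Sigma$, are independent with mean 1 and variance at most $q$. Using Eq. (6) and $|\mu_\beta|\le1$, we get

$$\mathbb E_z(H_s(z)-\bar s)^2\le\mathbb E_\beta(|\mu_\beta|-\bar s)^2+q\,\mathbb E_\beta\sum_\sigma\mu_\beta(\sigma)^2\le\delta^2/4+q\delta_0\le\delta^2.\qquad\square$$

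We write $H_{\mathbf 1}$ for $H_s$ when every $s(z,o)$ equals 1. By (a), $H_{\mathbf 1}\le Mq$.

### A.2 Realizing One Row of a Pooling

**Lemma 11.** *Fix rational $a\in[0,1)^q$, $w\in[1,\infty)^q$ and $\varepsilon\in(0,1)$, and let $\bar a=\sum_iw_ia_i/\sum_iw_i$. For every sufficiently small rational $\rho>0$, there is a polynomial-time reduction from $\varphi$ to $N$ class-conditional distributions on a finite set. The number $N\ge1/\varepsilon$ depends only on $q,\varepsilon,\varphi$, and is $O(n^{1+o(1)})$. Moreover:*

*(a) If $\varphi$ is satisfiable, there are a map $\tau$ from the classes to $[q]$ with equal-sized fibers, and a deterministic rule with $v_z=\rho w_{\tau(z)}$ and $e_z\le a_{\tau(z)}$ for every class $z$.*

*(b) If $\varphi$ is unsatisfiable, every rule has $\mathbb E_ze_z\ge\bar a-\varepsilon$. This includes rules that predict labels outside these $N$ classes.*

*Proof.* Let $\bar w=\mathbb E_iw_i$ and $g(i)=w_ia_i/(\bar w\bar a)$. If $\bar a=0$, take $g\equiv1$ instead. Put $\gamma=\varepsilon/5$, and apply Lemma 10 with $T=\lceil1/\gamma\rceil$ and $\delta=\gamma^3$.

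**Construction.** The classes are the elements of $Z$. For each $(z,o)$, create a point $x_{z,o}$ that carries two kinds of mass:

- *own mass* $1-\bar a$ of class $z$;
- *shared mass* $\bar af_{z,o}(z')/N$ of every class $z'$, including $z'=z$.

Class $z$ now has total mass $M(1-\bar a)+\bar aH_{\mathbf 1}(z)\le Mq$. Add one padding point that raises every total to $R=Mq$, and count its mass as shared. Dividing by $R$ gives the class-conditional distributions. At every point, twins have equal shared mass.

**Satisfiable case.** Set

$$c_i=\rho Rw_i(1-a_i)/(1-\bar a),$$

which is at most 1 for small $\rho$. At $x_{z,o^*(z)}$, predict $z$ with probability $c_{\tau(z)}$. Reject in all other cases. The corresponding $s$ has $\bar s=\rho R\bar w$.

Consider a class with $\tau(z)=i$. Its accepted own mass is $\rho Rw_i(1-a_i)$, all of it correctly classified. By Lemma 10(b), its accepted shared mass is $\bar a\bar sg(i)=\rho Rw_ia_i$. Hence $v_z=\rho w_i$ and $e_z\le a_i$.

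The $c_i$ are fixed rationals. Splitting every point into a constant number of identical copies therefore makes this rule deterministic. A rule on the copies induces a randomized rule on the original points with the same errors. So it suffices to prove (b) before splitting.

**Unsatisfiable case.** We may assume $\bar a>0$. Fix any rule, and let $s(z,o)$ be the probability that it accepts $x_{z,o}$. Class $z$ has accepted own mass $O(z)=(1-\bar a)s(z)$ and accepted shared mass $I(z)\ge\bar aH_s(z)$. Let $I^{\rm c}(z)$ be the correctly classified part of $I(z)$. Reading $0/0$ as $0$, we have

$$1-e_z\le\frac{O(z)}{O(z)+I(z)}+\frac{I^{\rm c}(z)}{I(z)}.\tag{7}$$

On a twin set, $I$ is constant. The values of $I^{\rm c}$ on that set sum to at most this constant, because each prediction names at most one twin. So the last term of Eq. (7) has mean at most $1/T\le\gamma$.

The acceptance probabilities may differ by arbitrarily large factors, so we truncate them before applying Lemma 10(c). Let $\theta$ be the $\lceil\gamma N\rceil$-th largest value of $s(z)$. Fewer than $\gamma N$ classes have $s(z)>\theta$. If $\theta=0$, the first term of Eq. (7) has mean at most $\gamma$, and we are done. Otherwise, define

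$$s'(z,o)=s(z,o)/\max\{s(z),\theta\}.$$

Then $s'(z)\le1$, $\bar s'\ge\gamma$ and $H_s\ge\theta H_{s'}$. By Lemma 10(c) and Chebyshev's inequality, the fraction of classes with $H_{s'}(z)<(1-\gamma)\bar s'$ is at most $\delta^2/\gamma^4\le\gamma$.

So, outside a fraction $2\gamma$ of the classes, both $s(z)=\theta s'(z)$ and $I(z)\ge\bar a\theta(1-\gamma)\bar s'$ hold. For such classes,

$$\frac{O(z)}{O(z)+I(z)}\le\frac{\chi(s'(z))}{1-\gamma},\qquad\text{where}\quad\chi(r)=\frac{(1-\bar a)r}{(1-\bar a)r+\bar a\bar s'}.$$

The function $\chi$ is non-negative and concave on $[0,\infty)$. Thus $\mathbb E_z\chi(s'(z))\le\chi(\bar s')=1-\bar a$. Averaging Eq. (7) gives

$$1-\mathbb E_ze_z\le\frac{1-\bar a}{1-\gamma}+3\gamma\le1-\bar a+5\gamma.\qquad\square$$

## B PROOFS OF THE MAIN RESULTS

### B.1 Proof of Lemma 4

Summing the bounds on $c_{kj}$ over $j$ shows that every solution of Eq. (4) satisfies Eq. (2).

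Given a feasible $F^*$, let $j(k)=\lfloor e_k(F^*)/\varepsilon\rfloor$, and let $n_j$ count the groups with $j(k)=j$. Then $F^*$ satisfies Eq. (4) with $\lambda_{kj}=\mathbf 1(j=j(k))$ and $c_{kj}=\lambda_{kj}v_k(F^*)$. So the rational solution $(F,\lambda,c)$ returned for this tuple has $\mathrm{rej}(F)\le\mathrm{rej}(F^*)$.

Let $q$ be a common denominator of the returned $\lambda_{kj}$. In row $k$ of $A$, place $q\lambda_{kj}$ entries equal to $j\varepsilon$, each with weight $c_{kj}/(\ell_k\lambda_{kj})\in[1,\Lambda]$. The value $j\varepsilon$ occurs $qn_j$ times in $A$, as required. Since $c_{kj}=0$ whenever $\lambda_{kj}=0$,

$$\mathrm{pool}(A,W)_k=\frac{\sum_jj\varepsilon\,c_{kj}}{\sum_jc_{kj}}\ge\frac{u_k(F)}{v_k(F)}-\varepsilon.\qquad\square$$

### B.2 Proof of Theorem 6

**(a)** In Lemma 4, conditions (A1) and (A2) give $\psi(A)\le\psi(e(F^*))$. Also $(e(F)-\varepsilon)_+\le\mathrm{pool}(A,W)$. Apply (A2) and Eq. (5).

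**(b)** Choose $m\times q$ matrices $A,W$ as in Eq. (5), with $\psi(A)\le t$ and $\psi(\bar a)>t'$, where $\bar a=\mathrm{pool}(A,W)$. By continuity and (A2), we may lower the entries of $A$ slightly and perturb $W$ so that both matrices are rational and every $A_{ji}<1$. Choose a rational $\varepsilon\in(0,1)$ with $\psi((\bar a-3\varepsilon)_+)>t'$.

Apply Lemma 11 to each row, with the same $\varphi$, $\varepsilon$ and $\rho$. Put the resulting $m$ blocks of $N$ classes on disjoint sets of points. Give each of these classes prior $b/(mN)$ and floor $\rho$. Add a head class with prior $1-b$ and floor 1, supported on a point of its own.

Suppose $\varphi$ is satisfiable. Use the rules from Lemma 11(a), and classify the head point correctly. This rule is deterministic and feasible, and it rejects mass at most $b$. Up to order, its error vector is dominated by $N/q$ copies of $A$ followed by one zero.

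Appending a zero cannot increase $\psi$. Indeed, if $x$ has length $d$, then $d$ copies of $(x,0)$ are dominated, up to order, by $d+1$ copies of $x$. Hence $\psi(e)\le\psi(A)\le t$.

Suppose $\varphi$ is unsatisfiable. By Lemma 11(b), every rule satisfies

$$\text{the mean error in block }j\text{ is at least }\bar a_j-\varepsilon,\quad\text{for all }j\in[m].\tag{8}$$

Arrange $m$ copies of $(e-\varepsilon)_+$ in a matrix with $m$ rows. Row $j$ contains all $m$ copies of block $j$ and one copy of the head entry. Its mean is at least

$$(\bar a_j-2\varepsilon)_+\cdot\frac{mN}{mN+1}\ge(\bar a_j-3\varepsilon)_+,$$

since $N\ge1/\varepsilon$. By (A1)–(A3), $\psi((e-\varepsilon)_+)\ge\psi((\bar a-3\varepsilon)_+)>t'$.

For the search problem, note that this last argument used only Eq. (8). So any rule with $\psi((e-\varepsilon)_+)\le t'$ violates Eq. (8). A violation can be checked in polynomial time without evaluating $\psi$, and it certifies that $\varphi$ is satisfiable. $\square$

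### B.3 Proofs of Theorems 1 and 2

Let $\psi$ be the mean and let $\Lambda$ be finite. Put $h(t)=\Lambda t/(1-t+\Lambda t)$. We show that $S_{\psi,\Lambda}=h$.

If row $j$ of $A$ has mean $t_j$, then

$$\mathbb E_iW_{ji}A_{ji}\le\Lambda t_j,\qquad\mathbb E_iW_{ji}(1-A_{ji})\ge1-t_j.$$

So its pooled value is at most $h(t_j)$. The function $h$ is increasing and concave, which gives $S_{\psi,\Lambda}(t)\le h(t)$.

For rational $t$, take one row in which a fraction $t$ of the entries are ones of weight $\Lambda$, and the rest are zeros of weight 1. This row attains $h(t)$. Approximation from below gives equality for all $t$.

Theorem 2 now follows from Theorem 6. For the algorithm, pick the listed rule of least balanced error among those within the budget. For hardness, take $t'=\max\{t,S-\varepsilon\}$.

For Theorem 1, choose $\Lambda$ with $h(\varepsilon)>1-\varepsilon$. Then apply Theorem 6(b) with $t=b=\varepsilon$ and $t'=1-\varepsilon$. $\square$

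### B.4 Proof of Theorem 3

Let $F$ solve the linear program, and let $F^*$ meet the floors. Then

$$\sum_ke_k(F)\le\frac1\kappa\sum_ku_k(F)\le\frac1\kappa\sum_ku_k(F^*)\le\frac1\kappa\sum_ke_k(F^*).$$

**Construction.** For hardness, apply Lemma 10 with $T=1$ and $g(i)=q\cdot\mathbf 1(i=1)$, where $q$ is large and $\delta$ is small. By duplicating options, assume $M>1/\kappa$. Let $C=\kappa^{-2}$. For a small rational constant $\zeta>0$, chosen last, put

$$\theta=(1-\kappa-C\zeta)/(M-1)\in(0,\kappa).$$

There are $2N$ equally likely classes, $z^-$ and $z^+$ for $z\in Z$. There are points $x_{z,o}$ and $x_z$, and one private point for each class. The class-conditional distributions are as follows.

- Class $z^-$ has mass $\kappa-\theta$ on its private point, $\theta$ on $x_{z,o}$ for each $o$, and $C\zeta$ on $x_z$.
- Class $z^+$ has mass $\kappa$ on its private point, $\zeta f_{z',o}(z)/N$ on $x_{z',o}$ for each $(z',o)$, and $1-\kappa-\zeta H_{\mathbf 1}(z)$ on $x_z$.

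**Satisfiable case.** Classify the private points correctly. Predict $z^-$ at $x_{z,o^*(z)}$, and predict $z^+$ at $x_z$ if $\tau(z)=1$. Reject everything else. All floors are met.

By Lemma 10(b), errors occur only when $\tau(z)=1$. For each of these $N/q$ values of $z$, class $z^+$ has error at most $\zeta q/(1-\zeta Mq)$, and class $z^-$ has error at most $C\zeta/\kappa$. Thus

$$\frac1{N\zeta}\sum_ke_k\le\frac1{1-\zeta Mq}+\frac C{\kappa q}.\tag{9}$$

**Unsatisfiable case.** Consider any rule that meets the floors. Let it accept $x_{z,o}$ with probability $s(z,o)$, and $x_z$ with probability $r_z$.

With all acceptance probabilities fixed, the coverages are fixed numbers in $[\kappa,1]$. The best prediction at a point $x$ then maximizes $\mathbb P(x\mid k)/v_k$ over classes $k$. Since $f_{z,o}\le N$, for small $\zeta$ this prediction is $z^-$ at $x_{z,o}$ and $z^+$ at $x_z$. So we may assume

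$$u_{z^+}=\zeta H_s(z),\qquad u_{z^-}=C\zeta r_z.$$

The floor for $z^-$ forces $s(z)\ge\iota$, where $\iota=1-C\zeta/\theta\in(0,1)$. Put $s'(z,o)=s(z,o)/s(z)$. Then $H_s\ge\iota H_{s'}$, and Lemma 10(c) gives $\mathbb E_z|H_{s'}(z)-1|\le\delta$.

We also have $v_{z^-}\le1$ and $v_{z^+}\le\kappa'+r_z$, where $\kappa'=\kappa+\zeta Mq$. The choice of $C$ ensures that $1/(\kappa'+r)+Cr\ge1/\kappa'$ for all $r\ge0$. Therefore

$$\frac1{N\zeta}\sum_ke_k\ge\iota\,\mathbb E_z\Big[\frac{H_{s'}(z)}{\kappa'+r_z}+Cr_z\Big]\ge\iota\Big(\frac1{\kappa'}-\frac\delta\kappa\Big).\tag{10}$$

As $\zeta\to0$, the ratio of the bound in Eq. (10) to the bound in Eq. (9) tends to $(1-\delta)/(\kappa+C/q)$. Choosing $q$ and $\delta$ first, and then $\zeta$, makes this ratio exceed any given constant below $1/\kappa$. $\square$

### B.5 Proof of Theorem 7

Pooling never increases the maximum entry. So the worst-group error has $S_{\psi,\Lambda}(t)=t$.

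Conversely, suppose $S_{\psi,\Lambda}(t)=t$ for all $t$, so that pooling never increases $\psi$. We may assume that $\Lambda>1$ is finite. Let $a\in[0,1]^d$ have maximum entry $a^*$, and fix $\beta$ with $1/2<\beta<\Lambda/(1+\Lambda)$. Define a vector indexed by $x\in\{0,1\}^n$:

$$A_n(x)=a^*\cdot\mathbf 1\Big(\sum_ix_i\ge\beta n\Big).$$

Its fraction of non-zero entries tends to zero, so this fraction is at most $1/d$ for large $n$. Then $d$ copies of $A_n$ are dominated, up to order, by $2^n$ copies of $a$. Hence $\psi(A_n)\le\psi(a)$.

Now pool over the last bit, with weight 1 for the value 0 and weight $\Lambda$ for the value 1. Repeat until one number remains. No step increases $\psi$, so

$$\psi(a)\ge\psi(A_n)\ge a^*\cdot\Pr\Big[\mathrm{Bin}\Big(n,\frac\Lambda{1+\Lambda}\Big)\ge\beta n\Big].$$

The right side tends to $a^*$. Conditions (A1) and (A2) give $\psi(a)\le a^*$, so $\psi$ is the maximum.

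Theorem 6(a) shows that the maximum can be minimized to within any fixed additive error. For any other metric, there are $t<t'<S_{\psi,\Lambda}(t)$. By Theorem 6(b), achieving additive error $(t'-t)/2$ is then NP-hard. For the penalized objective, choose $b$ so that $cb\le(t'-t)/2$. $\square$

### B.6 Proofs of Corollary 8 and Theorem 9

*Corollary 8.* The value $\psi(\mathrm{pool}(A,W))$ is at most the largest entry of $A$. It approaches that entry when $A$ is arranged as a single row and the weight on that entry tends to infinity. This proves the formula.

Let $F$ minimize the worst-group error, and let $F^*$ obey the same constraints. Then

$$\psi(e(F))\le\max_ke_k(F)\le\max_ke_k(F^*)\le S_{\psi,\infty}(\psi(e(F^*))).$$

Finally, fix $a^*<1$. Each of the four listed metrics tends to zero on $(a^*,0,\dots,0)$ as the length grows. So $S_{\psi,\infty}(t)\ge a^*$ for every $t>0$. $\square$

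*Theorem 9.* For each $a\in\{0,\varepsilon,\dots,1\}^K$, minimize $\mathrm{rej}(F)$ subject to Eq. (2) and $u_k\le a_kv_k$ for all $k$. The program obtained by rounding $e(F^*)$ up gives the required rule.

The reduction in §B.2 has $K=mN+1=O(n^{1+o(1)})$. An algorithm with the stated running time would therefore decide 3SAT in time $2^{o(n)}$. $\square$

### B.7 Proof of Proposition 5

Put $\xi=\varepsilon\ell_{\min}/10$ and $B=2/\pi_{\min}$. All distances in this proof are in the $\ell_1$ norm. Define $\Phi(x,\bot)=0$ and, for $j\in[L]$,

$$\Phi(x,j)=\Big(\frac1{\pi_k}\sum_{y\in G_k\setminus\{j\}}p_y(x),\ \ \frac1{\pi_k}\sum_{y\in G_k}p_y(x)\Big)_{k\in[K]}.$$

Then $\|\Phi\|_1\le B$. For every rule $F$, the true vector $(u(F),v(F))$ is within $B\,\mathbb E\|p-\eta\|_1\le\xi$ of $\mathbb E\,\Phi(x,F(x))$. Let $\mathcal C$ be the convex set of these expectations. Let $\hat{\mathcal C}$ be the analogous set for the empirical distribution of $n$ samples.

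**Finding targets.** The support functions of $\mathcal C$ and $\hat{\mathcal C}$ are the population and sample means of $\max_j\langle\theta,\Phi(x,j)\rangle$, where $j$ ranges over all actions. On the cube $\theta\in[-1,1]^{2K}$, this function lies in $[0,B]$ and is $B$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on a grid of $(B/\xi)^{O(K)}$ points. For polynomial $n$, the two sets are then within Hausdorff distance $\xi$ with probability at least $1-\delta/2$.

In Algorithm 1, replace $(u(F),v(F))$ by a free vector $\mathbf c=(u,v)$ that is constrained to lie within $2\xi$ of $\hat{\mathcal C}$. Each program is still linear. The true vector of every feasible $F^*$ meets this constraint. So the argument of §B.1 applies to the resulting targets $\mathbf c$, each of which is within $3\xi$ of $\mathcal C$.

**Realizing a target.** We use the standard approachability argument of Blackwell (1956). Draw fresh samples $x_1,\dots,x_n$. At step $i$, let $F_i$ be the plug-in rule that minimizes $\langle\theta_i,\Phi(x,\cdot)\rangle$ at every $x$. Put

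$$\mathbf g_i=\Phi(x_i,F_i(x_i))-\mathbf c,\qquad\bar{\mathbf g}_i=\mathbb E_x\Phi(x,F_i(x))-\mathbf c.$$

Update $\theta_i$ by projected gradient ascent on the cube, with gradient $\mathbf g_i$.

Since $\mathbf c$ is within $3\xi$ of $\mathcal C$, we have $\langle\theta_i,\bar{\mathbf g}_i\rangle\le3\xi$. On a convex set of Euclidean diameter $D_0$, with gradients of Euclidean norm at most $G_0$, projected gradient ascent has average regret $O(D_0G_0/\sqrt n)$ (Zinkevich, 2003). Hence

$$\Big\|\frac1n\sum_i\mathbf g_i\Big\|_1\le\frac1n\sum_i\langle\theta_i,\mathbf g_i\rangle+O\big(B\sqrt{K/n}\big).$$

The differences $\mathbf g_i-\bar{\mathbf g}_i$ are bounded martingale differences. Apply Azuma's inequality to each of their coordinates, and to their inner products with $\theta_i$. For polynomial $n$, this gives $\|\frac1n\sum_i\bar{\mathbf g}_i\|_1\le4\xi$ for all targets simultaneously, with probability at least $1-\delta/2$.

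The uniform mixture of the $F_i$ thus has a true vector $(u',v')$ within $5\xi=\varepsilon\ell_{\min}/2$ of $\mathbf c$. This proves the coverage and rejection bounds.

For the errors, let $t_k=\mathrm{pool}(A,W)_k+\varepsilon$, so that the target satisfies $u_k\le t_kv_k$. If $t_k\ge1$, there is nothing to prove. Otherwise, $u'_k-t_kv'_k\le5\xi$ and $v'_k\ge\ell_{\min}/2$. Hence $u'_k/v'_k\le t_k+\varepsilon$. $\square$
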